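# SpectralScout: Online Spectral Learning without Re-Whitening the Past

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral method learns a topic model from whitened documents. In a stream the whitening matrix keeps changing, so `SpectralLeader` stores past documents and whitens them again at every step. We ask whether this is necessary when an adversary controls the order of the topics. We develop `SpectralScout`, which whitens each document once and uses $\tilde O(dK^2)$ memory for $K$ topics over $d$ words. At every time $t$, it estimates the distribution of three-word documents to total variation error $\tilde O(K^3\sqrt{d/t})$. This holds for arbitrary topics chosen adaptively, and the dependence on $d$ and $t$ is optimal up to logarithms, even offline. In contrast, if the adversary may order the documents after reading their words, the same accuracy requires $\tilde\Omega(d^2)$ bits for two topics. This lower bound also covers reservoirs, linear sketches, and every other summary that ignores the order of the stream.

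## 1 Introduction

Topics in a document stream rarely arrive independently. A topic may dominate for a while and then disappear, or it may be spread so thinly that no short window reveals it. Yu *et al.* [2017] capture this with a model in which the topic sequence is arbitrary and only the words are random.

Their algorithm, `SpectralLeader`, reruns the spectral method after each document. They observe that a new whitening matrix forces all earlier documents to be processed again, and they limit this cost by keeping a reservoir. The accuracy is then governed by the size of the reservoir rather than the length of the stream. Keeping all counts of word triples avoids this loss, but can take $d^3$ counters.

This paper asks whether the past must be re-whitened at all. *Can a learner whose memory is nearly linear in the vocabulary attain the offline rate for every order of the topics?* The difficulty is that a direction must be known before it can be recorded compactly. By the time it has been learned, the adversary may have stopped using it.

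We make three contributions. First, we answer the question positively with `SpectralScout`. Its guarantee needs no condition on the rank, separation or frequency of the topics, or on word frequencies. Second, we prove that the answer becomes negative if the adversary reads the documents before ordering them. Memory must then be nearly quadratic. Third, we derive a regret bound without assumptions on whitening matrices, and we recover the topics themselves when they are well conditioned.

## 2 Related Work

We discuss (i) online spectral methods, (ii) offline estimation, and (iii) the origins of our tools.

Yu *et al.* [2017] prove $O(\sqrt n)$ regret when the whole history is kept, assuming bounded and slowly changing whitened observations. A later version of their paper treats a reservoir of size about $\epsilon^{-2}$, with a regret term proportional to $\epsilon n$. Huang *et al.* [2015] apply stochastic gradients to whitened data. Wang and Anandkumar [2016] obtain linear memory for i.i.d. data whose third moment already has orthonormal components.

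For matrices, the iteration of Oja [1982] nearly matches offline rates on i.i.d. streams [Jain *et al.*, 2016; Gu *et al.*, 2026]. On adversarial streams, it finds a sufficiently dominant eigenvector [Price and Xun, 2024], and a random step size gives nearly optimal regret against an oblivious adversary [Buzaglo *et al.*, 2026]. These adversarial results concern observed positive semidefinite matrices. In our problem only the unobserved means are positive semidefinite, and we must also retain third-order information about the entire past.

Offline, low-rank distributions on pairs can be learned at rate $\tilde O(\sqrt{Kd/n})$ [Jain and Orlitsky, 2020; Chhor *et al.*, 2024]. For triples with possibly different views, Tang *et al.* [2026] obtain $\tilde O(K^3\sqrt{d/n})$ using an oracle scaling and a signal strength condition. Their data-driven bound depends on a balance parameter. For single topic models we match the oracle bound without these requirements, in one pass and in adversarial order.

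Several of our tools are known. Li *et al.* [2015] use pair moments to find a subspace for learning topic mixtures. Our whitening is a regularized form of Lewis weights [Lewis, 1978; Cohen and Peng, 2015], and our moment update is a tangent-space projection [Koch and Lubich, 2010]. Lemma 2 uses the determinant argument for rare switching [Abbasi-Yadkori *et al.*, 2011]. Lemma 3 is a noisy relative of the growth arguments of Garber [2025] and Buzaglo *et al.* [2026]. Refreshing hidden randomness follows Ben-Eliezer *et al.* [2020]. The lower bound combines a random mask, in the spirit of Li *et al.* [2014], with the Fisher information method of Barnes *et al.* [2020].

## 3 Spectral Method for Topic Model

The topics are probability vectors $u_1,\dots,u_K\in\mathbb R^d$, which form the columns of $U$. A document of topic $j$ consists of three independent words drawn from $u_j$. With topic frequencies $w_j$, the distribution of a document is $M=\sum_j w_ju_j^{\otimes3}$.

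We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The operator $\mathrm{Sym}$ averages a tensor over permutations of its modes, and $M(\cdot,\cdot,\cdot)$ denotes multilinear contraction.

When the topics are linearly independent, the spectral method finds $W$ with $M(W,W,\mathbf 1)=I_K$. Then $M(W,W,W)=\sum_j\lambda_jo_j^{\otimes3}$, where the $o_j$ are orthonormal and $\lambda_j=w_j^{-1/2}$. The following result makes this decomposition stable.

**Fact 1** [Anandkumar *et al.*, 2014, Theorem 5.1]. *Suppose a symmetric $K\times K\times K$ tensor is within operator norm $\epsilon\le C_1\min_j\lambda_j/K$ of $\sum_j\lambda_jo_j^{\otimes3}$, where $C_1$ is a universal constant. With probability $1-\delta$, the robust power method finds in polynomial time, up to a permutation, pairs with $\|\hat o_j-o_j\|\le8\epsilon/\lambda_j$ and $|\hat\lambda_j-\lambda_j|\le5\epsilon$.*

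## 4 Online Learning for Topic Models

Document $t\le n$ has a hidden topic $Y_t$ and words $(a_t,b_t,c_t)$ drawn independently from $\mu_t=u_{Y_t}$. After reading it, the learner outputs an estimate $\hat M_t$, possibly in factored form, of

$$\bar M_t=\frac1t\sum_{s\le t}\mu_s^{\otimes3}.$$

We measure the error by $\|\hat M_t-\bar M_t\|_1$, which does not depend on any whitening. The learner knows $d$, $K$, the horizon $n$, and a confidence level $\delta\in(0,1)$. Its memory is the state kept between documents. We consider two adversaries, neither of which sees the learner's private randomness.

- **Adversarial topics.** The adversary chooses $Y_t$ after seeing all earlier words and outputs. This includes the fixed sequences of Yu *et al.* [2017].
- **Adversarial documents.** A topic sequence of length $t\le n$ is fixed and all words are drawn. The adversary reads the documents and permutes them. The learner is not told $t$ in advance and is evaluated at the end.

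The loss of Yu *et al.* [2017], written in our norm, is

$$\ell_t(M)=t\|\bar M_t-M\|_1^2-(t-1)\|\bar M_{t-1}-M\|_1^2 .$$

Its sum is minimized at $\bar M_n$, with value zero. The regret is therefore $\mathrm{Reg}(n)=\sum_{t\le n}\ell_t(\hat M_{t-1})$, where $\hat M_0=0$.

## 5 Algorithm SpectralScout

Set

$$\Lambda=\lceil\log(20dn^3/\delta)\rceil,\qquad m=K\Lambda,\qquad\gamma=10^{-3}.$$

The algorithm maintains a growing subspace $V\subseteq\mathbb R^d$ and the smoothed counts

$$D_t(i)=2\Lambda+t/d+|\{s\le t:a_s=i\}|,$$

which we also view as a diagonal matrix. For a positive vector $q$, let $\|v\|_q^2=\sum_iv(i)^2/q(i)$.

**Algorithm 1: SpectralScout.** Start with $V=\{0\}$ and $\Sigma=0$. An epoch that opens after document $\tau$ proceeds as follows.

1. Freeze $D=D_\tau$, $\nu=\Lambda+\tau/d$ and $\eta=\gamma\sqrt{\nu/m}$. Let $R$ be the Euclidean projector onto $(D^{-1/2}V)^\perp$.
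2. Compute the weights $q$ of Lemma 4. Let $P$ be the projector onto $V$ that is orthogonal for $\|\cdot\|_q$.
3. Draw a *probe* $f_\tau$ uniformly from the unit sphere.
4. For $t=\tau+1,\tau+2,\dots$:
   - Add $H_t=Pe_{a_t}\otimes Pe_{b_t}\otimes(3I-2P)e_{c_t}$ to $\Sigma$.
   - Output $\hat M_t=\mathrm{Sym}(\Sigma)/t$ if $t\ge d\Lambda$, and $0$ otherwise.
   - Set $f_t=(I+\eta x_ty_t^\top)f_{t-1}$, where $x_t=RD^{-1/2}e_{a_t}$ and $y_t=RD^{-1/2}e_{b_t}$.
   - If $\|R(f_t-f_\tau)\|\ge1$, the probe *fires*: adjoin $D^{1/2}(f_t-f_\tau)$ to $V$ and close the epoch.
   - Otherwise, close the epoch if $D_t(i)>8D(i)$ for some $i$.

If $\dim V$ exceeds $m$ or more than $3m$ epochs open, the algorithm gives up and outputs zero from then on.

The probe runs Oja's iteration on the part of the data that $V$ misses. Noise alone is too weak to make it fire, while missed signal makes it grow exponentially in any order of arrival. The update $H_t$ has a bias that is quadratic in the missed part, and the probe controls exactly this quadratic quantity.

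Since $V$ only grows, $\Sigma$ stays in $V\otimes V\otimes\mathbb R^d$. The algorithm thus stores $O(dm^2)$ numbers and uses $\mathrm{poly}(d,m)$ arithmetic operations per document.

## 6 Analysis

We treat the two adversaries in turn and defer the lemmas to Section 6.3. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are universal.

Let $\mathbb E_t$ denote expectation given everything that precedes the words of document $t$, including $Y_t$. Within an epoch, $x_t$ and $y_t$ are conditionally independent with mean $r_t=RD^{-1/2}\mu_t$. Also,

$$\sum_iD(i)=2d\nu,\qquad D(i)\ge\nu,\qquad\|x_t\|,\|y_t\|\le\nu^{-1/2},\qquad\frac{\eta^2}\nu=\frac{\gamma^2}m,\qquad\frac\eta\nu\le\frac\gamma\Lambda.\tag{1}$$

To analyze an epoch, we condition on the history before its probe is drawn and use its *frozen continuation*. In this process the epoch is never closed, and the adversary plays against the resulting outputs. It agrees with the real process through the last step of the real epoch. Its outputs do not involve the probe, so its topics and words are independent of $f_\tau$.

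We use Bernstein's inequality in the following form.

**Fact 2** [Pinelis, 1994, Theorem 3.4]. *Suppose a martingale in a Hilbert space starts at zero, has increments of norm at most $a$, and has total conditional variance at most $v$. With probability at least $1-2e^{-\Lambda}$, its norm never exceeds $\sqrt{2v\Lambda}+a\Lambda$.*

### 6.1 Adversarial Topics

**Theorem 1.** *There is a universal $C$ such that, for any topics and any adaptive topic sequence, with probability at least $1-\delta$,*

$$\|\hat M_t-\bar M_t\|_1\le Cm^3\sqrt{d/t}\qquad\text{for all }t\le n.$$

*The algorithm stores $O(dm^2)$ real numbers. A rounded version has the same guarantee with $O(dm^4)$ bits.*

*Proof.* For $t<d\Lambda$ the error is $1$ and the claim is immediate. Let $t\ge d\Lambda$, and assume the conclusions of Lemmas 1–3. Then the algorithm does not give up, and there are at most $3m$ epochs. We bound the bias and the noise separately.

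First, consider the bias at step $s$. Write $p=P\mu_s$ and $\rho_s=\mu_s-p$. Independence of the three words gives $\mathbb E_sH_s=p\otimes p\otimes(p+3\rho_s)$. Expanding $(p+\rho_s)^{\otimes3}$, we obtain

$$\mu_s^{\otimes3}-\mathrm{Sym}(\mathbb E_sH_s)=\mathrm{Sym}\big((\mu_s+2p)\otimes\rho_s\otimes\rho_s\big).\tag{2}$$

By Lemma 4 and Cauchy–Schwarz, $\|v\|_1\le\sqrt5\|v\|_q$ for all $v$, and so $\|p\|_1\le\sqrt{5m}$. Since $q\ge D/(2d\nu)$,

$$\|\rho_s\|_1^2\le5\min_{v\in V}\|\mu_s-v\|_q^2\le10d\nu\|r_s\|^2 .$$

Lemma 3 bounds the sum of $\|r_s\|^2$ over an epoch by $4m/\eta$. Every epoch that opens before $t$ has $\nu\le2t/d$. Summing over epochs gives

$$\sum_{s\le t}\|\rho_s\|_1^2=O\big(m^{5/2}\sqrt{dt}\big).\tag{3}$$

By (2), the total bias has $\ell_1$ norm $O(m^3\sqrt{dt})$.

Second, consider the noise. In each epoch, give tensors the Hilbert norm induced by $\|\cdot\|_q$ on the three modes. The $\ell_1$ norm is at most $5^{3/2}$ times this norm. Lemma 4 and $q(i)\ge1/(2d)$ show that $H_s$ has Hilbert norm at most $3m\sqrt{2d}$.

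Apply Fact 2 to the first $l$ steps of the frozen continuation, using the triangle inequality instead when $l<\Lambda$. Except with probability $2ne^{-\Lambda}$, for every $l$ the sum of these $l$ terms $H_s-\mathbb E_sH_s$ has $\ell_1$ norm $O(m\sqrt{dl\Lambda})$. The epoch lengths up to time $t$ sum to $t$. By Cauchy–Schwarz, the total noise is

$$O\big(m\sqrt{d\Lambda}\sqrt{3mt}\big)=O\big(m^2\sqrt{dt}\big).$$

Dividing by $t$ gives the error bound, and Lemma 5 gives the rounded version. Since there are at most $n$ epochs, all failure probabilities sum to at most $(2d+10n^2)e^{-\Lambda}\le\delta$. ■

For $t\ge d\ge2$, error of order $\sqrt{d/t}$ is unavoidable even with one topic and unlimited memory, because an estimate of $\bar M_t$ yields an estimate of that topic [Han *et al.*, 2015]. A packing of the simplex also shows that small constant error requires $\Omega(d)$ bits. For fixed $K$, both bounds in Theorem 1 are therefore optimal up to logarithms.

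### 6.2 Adversarial Documents

**Theorem 2.** *Let $d$ be a sufficiently large multiple of four, $K=2$, $n=2d^{11}$, and $1\le A\le\sqrt d$. Suppose that a learner with $s$ bits of memory achieves error at most $A\sqrt{d/t}$ with probability at least $0.99$, for every model, every topic sequence of length $t\le n$, and every adversary that reorders the documents. Then $s=\Omega(d^2/A^2)$.*

*Proof.* The adversary will make the first part of the stream a random mask. The second part is then informative only in directions where the learner remembers the mask. We allow the learner a free clock and free read-only random bits.

First, we construct the instance. Put $k=d/4$, $n_0=d^{11}$, $\lambda=n_0/d^3$, and $\epsilon=10^4A\sqrt{d/n_0}$. Draw the coordinates of $g\in[-1,1]^k$ independently with density $\cos^2(\pi x/2)$, and draw $h$ uniformly from $\{\pm1\}^k$. Let $v=(g,h,-g,-h)$. The topics are $(\mathbf 1\pm\sqrt\epsilon\,v)/d$, and their equal mixture is

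$$M_v(a,b,c)=d^{-3}\big(1+\epsilon(v_av_b+v_av_c+v_bv_c)\big).$$

Draw $t\sim\mathrm{Poisson}(n_0)$ documents with independent uniform topics. The counts $Z$ of the $d^3$ triples are independent Poisson variables with means $\theta=n_0M_v$.

The adversary independently draws $X\sim N(\frac\lambda2\mathbf 1,n_0I)$. It presents $\lfloor X\rfloor$ copies of the triples, followed by the remaining $Z-\lfloor X\rfloor$ copies, each part in lexicographic order. With probability $1-o(1)$, this is feasible and $n_0/2\le t\le2n_0$. If it is infeasible, any order is used.

Let $\mathsf m$ be the learner's state and clock after reading the first part, or a dummy symbol if $X\notin[0,\lambda]^{d^3}$. It depends only on $X$ and the learner's random bits, and it has $s+O(\log d)$ bits.

Second, we pass to a Gaussian experiment. Replace the counts of the second part by $\lfloor X'\rfloor$, where

$$X'=\theta+\xi-X,\qquad\xi\sim N(0,\lambda I),$$

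and $\xi$ is independent of everything else. If these counts do not form a valid stream, set the output to zero. The total counts are now $\lfloor\theta+\xi-(X-\lfloor X\rfloor)\rfloor$.

The total variation distance between $\mathrm{Poisson}(x)$ and $\lfloor N(x,x)\rfloor$ is $O(x^{-1/2})$ [Chen *et al.*, 2011, Chapter 7]. Shifting the Gaussian mean by at most one and changing its variance to $\lambda$ costs a further $O(\lambda^{-1/2}+\epsilon)$ per triple, by Pinsker's inequality. Given $(v,X)$, the two experiments thus differ by $O(d^3(\lambda^{-1/2}+\epsilon))=o(1)$.

Third, we turn the output into an estimate of $g$. The empirical topic frequencies differ from $1/2$ by order $n_0^{-1/2}$ in probability. Hence, in either experiment, $\|\hat M-M_v\|_1\le2A\sqrt{d/n_0}$ with probability at least $0.99-o(1)$. For $i,j\le k$,

$$\sum_cM_v(i,k+j,c)=d^{-2}(1+\epsilon g_ih_j).$$

Let $\hat g_i$ be the truncation to $[-1,1]$ of

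$$\frac1{k\epsilon}\sum_{j\le k}h_j\Big(d^2\sum_c\hat M(i,k+j,c)-1\Big).$$

On the success event, $\|\hat g-g\|_1/k\le16\|\hat M-M_v\|_1/\epsilon\le0.0032$. Each coordinate error is at most $2$, so

$$\mathbb E\|\hat g-g\|^2/k\le0.0064+0.04+o(1)\le0.05.\tag{4}$$

In the Gaussian experiment, $\hat g$ is a function of $(\mathsf m,X',h)$ and the learner's random bits.

Finally, we bound the Fisher information, conditioning throughout on those bits. If $\varphi_X$ and $\varphi_\xi$ are the two Gaussian densities, the likelihood of $(\mathsf m,X')$ is

$$\int\mathbb 1\{\mathsf m(x)=\mathsf m\}\,\varphi_X(x)\,\varphi_\xi(X'+x-\theta)\,dx .$$

It is smooth in $\theta$, with score $\Psi=\lambda^{-1}\mathbb E[\xi\mid\mathsf m,\xi-X]$. In particular, $\Psi$ is independent of $z=(g,h)$.

A distribution with mean $y$ has Kullback–Leibler divergence at least $\|y\|^2/(2\lambda)$ from $N(0,\lambda I)$. Applying this to the conditional law of $\xi$ gives

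$$\frac\lambda2\mathbb E\|\Psi\|_F^2\le I(\xi;\mathsf m,\xi-X)\le H(\mathsf m)+\frac{d^3}2\log\Big(1+\frac\lambda{n_0}\Big)\le s+O(\log d).\tag{5}$$

Let $\Gamma$ be the sum of the three pair marginals of $\Psi$, so that $\|\Gamma\|_F\le3\sqrt d\|\Psi\|_F$. Write $v=Jz$, where $\|J\|^2=2$. By the chain rule, the score for $g$ consists of the first $k$ coordinates of $\lambda\epsilon J^\top(\Gamma+\Gamma^\top)Jz$. Since $\mathbb Ezz^\top\preceq I$, the Fisher information averaged over the prior and these coordinates satisfies

$$\bar{\mathcal I}\le\frac{144\,d\lambda^2\epsilon^2}k\,\mathbb E\|\Psi\|_F^2=O\Big(\frac{A^2(s+\log d)}{d^2}\Big),$$

where we used (5).

For our scalar prior, the van Trees inequality states that every estimator has mean squared error at least $1/(\pi^2+\mathcal I)$, where $\mathcal I$ is the prior-averaged Fisher information [Gill and Levit, 1995]. Apply it to each $g_i$ given the other parameters, and average using Jensen's inequality. With (4), this gives $0.05\ge1/(\pi^2+\bar{\mathcal I})$, so $\bar{\mathcal I}\ge10$. Since $d^2/A^2\ge d$, the logarithmic term is negligible and the theorem follows. ■

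At this horizon, Theorem 1 gives $A=O(\log^3d)$ with $O(d\log^4d)$ bits. The same accuracy against adversarial documents needs $\Omega(d^2/\log^6d)$ bits.

If a learner's output distribution is invariant under permutations of the stream, reordering cannot affect it. Theorem 2 then applies even when nobody reorders the documents. This covers uniform reservoirs and finite-precision linear sketches of the counts.

### 6.3 Technical Lemmas

Let $N_j(t)$ count the documents of topic $j$ up to time $t$, and define

$$\bar D_t(i)=2\Lambda+\sum_jN_j(t)\big(u_j(i)+1/d\big),\qquad\mathcal E=\{\bar D_t/2\le D_t\le2\bar D_t\text{ for all }t\le n\}.$$

In a frozen continuation, let $\bar t$ be the last time $t\in(\tau,n]$ with $\bar D_t\le18D$, or $\tau$ if there is none. Whether $t\le\bar t$ is determined before the words of document $t$ are drawn, so martingales can be stopped at $\bar t$. Put $\kappa_t=\max_i\mu_t(i)/D(i)$.

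**Lemma 1.** *The event $\mathcal E$ has probability at least $1-2de^{-\Lambda}$. On $\mathcal E$, all steps of an epoch satisfy $t\le\bar t$, and the count test closes at most $m$ epochs. In every frozen continuation,*

$$\mathbb E_ty_ty_t^\top\preceq\kappa_tI,\qquad\sum_{\tau<t\le\bar t}\kappa_t\le18K,\qquad\sum_{\tau<t\le\bar t}\mathbb E_ty_ty_t^\top\preceq18I.\tag{6}$$

*Proof.* Fix a word $i$. Let $N$ be its running count among first words, and let $\bar N=\sum_{s\le t}\mu_s(i)$. Both $2^Ne^{-\bar N}$ and $2^{-N}e^{\bar N/2}$ are nonnegative supermartingales. Except with probability $2e^{-\Lambda}$, neither ever exceeds $e^\Lambda$. Then $N\le2\bar N+2\Lambda$ and $\bar N\le2N+2\Lambda$ at all times. A union bound over words proves the first claim.

At each step of an epoch, $D_t\le8D+2\le9D$. On $\mathcal E$ this implies $t\le\bar t$. If the count test closes the epoch at $t$, then $\bar D_t(i)>2\bar D_\tau(i)$ for some $i$. Hence $N_j(t)>2N_j(\tau)$ for some $j$. This happens at most $K(1+\log_2n)\le m$ times.

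Finally, $\mathbb E_ty_ty_t^\top=R\,\mathrm{diag}(\mu_t/D)\,R$, which gives the first and third inequalities in (6). If $\bar t>\tau$, then $N_j(\bar t)u_j\le18D$. Each topic therefore contributes at most $18$ to the sum of the $\kappa_t$. ■

**Lemma 2.** *On $\mathcal E$, and outside an event of probability $2ne^{-\Lambda}$, the probe fires at most $m$ times.*

*Proof.* Fix an epoch and let $B=RD^{-1/2}U$. Up to and including the firing step, $\|f_{t-1}\|\le3$. We can write

$$R(f_t-f_\tau)=B\alpha_t+\xi_t,\qquad\alpha_t=\eta\sum_{s=\tau+1}^t\langle r_s,f_{s-1}\rangle e_{Y_s},$$

where $\xi_t$ is the martingale with increments $\eta(x_sy_s^\top-r_sr_s^\top)f_{s-1}$. By (1), $\|\alpha_t\|\le n$. By (1) and (6), the martingale stopped at firing or at $\bar t$ has increments at most $6\gamma/\Lambda$ and total variance at most $162\gamma^2/\Lambda$. Fact 2 gives $\|\xi_t\|\le24\gamma\le1/4$, except with probability $2e^{-\Lambda}$. The rest of the proof needs only $\|\xi_t\|\le1/2$.

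Consider the potential $\det(I+4n^2B^\top B)$. It starts below $(1+4n^2)^K\le2^m$ and is always at least one. Since

$$\|B\alpha\|^2=\min_{v\in V}\|U\alpha-v\|_D^2,$$

it cannot increase when $V$ or $D$ grows.

Suppose that the probe fires, and let $z$ be the unit vector along $R(f_t-f_\tau)$. Enlarging $V$ replaces $B^\top B$ by $B^\top B-B^\top zz^\top B$. By the matrix determinant lemma, the potential is multiplied by

$$1-z^\top B\Big(\frac I{4n^2}+B^\top B\Big)^{-1}B^\top z=\min_\alpha\Big\{\|z-B\alpha\|^2+\frac{\|\alpha\|^2}{4n^2}\Big\}\le\frac12 .$$

For the inequality, take $\alpha=\alpha_t/\|R(f_t-f_\tau)\|$. The potential can be halved at most $m$ times. ■

**Lemma 3.** *On $\mathcal E$, and outside an event of probability $5ne^{-\Lambda}$, every epoch satisfies $\eta\sum_t\|r_t\|^2\le4m$.*

*Proof.* Work in the frozen continuation. If $B=RD^{-1/2}U$ is zero, there is nothing to prove. Otherwise let $Q$ have at most $K$ orthonormal columns that span the range of $B$. This range contains every $r_t$. Define

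$$\Phi_t=(I+\eta x_ty_t^\top)\cdots(I+\eta x_{\tau+1}y_{\tau+1}^\top),\qquad F_t=\Phi_tQ,$$

$$\chi_t=\log\det(Q^\top F_t),\qquad\phi_t=\log\det(F_t^\top F_t)-2\chi_t .$$

Here $\chi_t$ measures growth within the range of $B$, and $\phi_t$ measures tilt away from it. Both start at zero.

Write $G_t=F_t(Q^\top F_t)^{-1}=Q+Z_t$. Then $Q^\top Z_t=0$ and $\phi_t=\log\det(I+Z_t^\top Z_t)$. Stop at $\bar t$ or at the first time that $\phi_t>1$, whichever is earlier. At each step up to this time, $\|Z_{t-1}\|_F^2\le e-1\le2$ and $\|G_{t-1}\|\le2$. For $\zeta_t=\eta\nu^{-1/2}\|G_{t-1}^\top y_t\|$, (1) and (6) give

$$\zeta_t\le\frac{2\gamma}\Lambda,\qquad\sum_t\mathbb E_t\zeta_t^2\le\frac{\gamma^2}m\sum_t\big(2\,\mathbb E_t\|Q^\top y_t\|^2+4\kappa_t\big)\le\frac{108\gamma^2}\Lambda.\tag{7}$$

Let $\Pi$ be the Euclidean projector onto the range of $F_{t-1}$. Since $G_{t-1}^\top G_{t-1}\succeq I$, we have $\Pi\preceq G_{t-1}G_{t-1}^\top$. Therefore both

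$$\psi_t=\eta\,y_t^\top G_{t-1}Q^\top x_t\qquad\text{and}\qquad\psi_t'=\eta\,x_t^\top\Pi y_t$$

are at most $\zeta_t$ in absolute value. Because $r_t^\top Z_{t-1}=0$,

$$\mathbb E_t\psi_t=\eta\|r_t\|^2\ge\mathbb E_t\psi_t'.\tag{8}$$

The matrix determinant lemma gives

$$\chi_t-\chi_{t-1}=\log(1+\psi_t)\ge\psi_t-\zeta_t^2,\tag{9}$$

which also shows that $Q^\top F_t$ stays invertible. The inequality $\log\det(I+X)\le\mathrm{tr}\,X$ bounds the increment of $\log\det(F_t^\top F_t)$ by $2\psi_t'+\eta^2\|x_t\|^2\|\Pi y_t\|^2$. Hence

$$\phi_t-\phi_{t-1}\le2(\psi_t'-\psi_t)+3\zeta_t^2.\tag{10}$$

The right sides of (9) and (10) are at most $5\zeta_t$ in absolute value. By (7), their centered versions have increments at most $20\gamma/\Lambda$ and total variance at most $2700\gamma^2/\Lambda$. By Fact 2, except with probability $4e^{-\Lambda}$, both centered sums stay within $94\gamma<0.1$.

On this event, (7), (8) and (10) give $\phi_t<1$ up to and including the stopping time. The stopping time is thus $\bar t$, and (9) yields

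$$\chi_t\ge\eta\sum_{s=\tau+1}^t\|r_s\|^2-1\qquad\text{for all }t\le\bar t.$$

Let $t^*$ be the first time at which $\eta\sum_s\|r_s\|^2\ge3m$. If no such time occurs by $\bar t$, we are done. Otherwise $\det(Q^\top\Phi_{t^*}Q)\ge e^{2m}$, and so $\|\Phi_{t^*}\|\ge e^{2\Lambda}$.

The matrix $\Phi_{t^*}$ is independent of $f_\tau$. Except with probability $e^{-\Lambda}$, the inner product of $f_\tau$ with its top right singular vector has absolute value at least $e^{-\Lambda}/\sqrt d$. Then $\|f_{t^*}\|\ge e^\Lambda/\sqrt d\ge3$, so the real epoch closes no later than $t^*$. Each term $\eta\|r_t\|^2$ is at most one, and the claim follows. ■

**Lemma 4.** *If $\dim V\le m$, one can compute in polynomial time weights $q\ge D/(2d\nu)$ such that $\sum_iq(i)\le5$ and $\|Pe_i\|_q\le\sqrt m$ for every $i$.*

*Proof.* Let $L_q(i)=\max\{|v(i)|:v\in V,\ \|v\|_q\le1\}$, which is nondecreasing in $q$. Expansion in a $q$-orthonormal basis of $V$ gives

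$$\|Pe_i\|_q=\frac{L_q(i)}{q(i)},\qquad\sum_i\frac{L_q(i)^2}{q(i)}=\dim V .$$

Start from the probability vector $q=D/(2d\nu)$. While some $i$ has $L_q(i)>\sqrt m\,q(i)$, double $q(i)$.

By monotonicity, a coordinate that has been doubled satisfies $q(i)\le2L_q(i)/\sqrt m$ from then on. Equivalently, $q(i)\le4L_q(i)^2/(mq(i))$. These coordinates therefore have total weight at most $4$, and the others have total weight at most $1$. Every weight starts at $1/(2d)$ or more, so the procedure ends after $O(d\log(2d))$ doublings. ■

**Lemma 5.** *The algorithm can be rounded to keep $O(dm^4)$ bits. The error bound is preserved, with additional failure probability at most $n^2e^{-\Lambda}$.*

*Proof.* Round the probe at initialization and after each update, with error of norm at most $\epsilon_0=e^{-10m}$. This takes $O(m)$ bits per coordinate. Before firing, the rounded probe has norm at most $2+(n+1)\epsilon_0<5/2$. In Lemma 2, rounding adds at most $n\epsilon_0\le1/4$ to $\xi_t$, which that proof allows.

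For Lemma 3, let $\Phi_{s,t}$ be the product of the updates at times $s+1,\dots,t$. For every vector $v$,

$$\mathbb E_t\|(I+\eta x_ty_t^\top)v\|^2\le\exp\big(2\eta\|r_t\|^2+\eta^2\kappa_t/\nu\big)\|v\|^2 .$$

Dividing $\|\Phi_{s,t}\|_F^2$ by the product of these exponentials gives a supermartingale that starts at $d$. When $t^*\le\bar t$, the exponents up to $t^*$ sum to at most $9m$. So, except with probability $ne^{-\Lambda}$ per epoch, $\|\Phi_{s,t^*}\|\le e^{6m}$ for all $s$. Rounding then changes $f_{t^*}$ by at most $(n+1)e^{6m}\epsilon_0\le1/2$, and the epoch still closes by $t^*$.

For each epoch, store $D$ and the rounded initial and latest probes. These determine $V$, $q$, $P$ and a $q$-orthonormal basis for every epoch. Let $W^\top e_i$ be the coordinates of $Pe_i$ in that basis. In place of $\Sigma$, store for each epoch the sum of $W^\top e_{a_t}\otimes W^\top e_{b_t}\otimes e_{c_t}$, rounding increments to multiples of $\epsilon_0$. This changes $\hat M_t$ by $O(m\sqrt d\,\epsilon_0)=O(\sqrt{d/n})$ in $\ell_1$. In total there are $O(dm^3)$ numbers of $O(m)$ bits each. ■

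### 6.4 Discussion

Yu *et al.* [2017] assume that whitened words are bounded and that the whitening changes slowly. In `SpectralScout`, boundedness is enforced by Lemma 4. The whitening may change abruptly, but it does so at most $3m$ times. We obtain a regret bound with neither assumption.

**Corollary 1.** *With probability at least $1-\delta$, $\mathrm{Reg}(n)=O(m^3\sqrt{dn}+m^6d\log n)$.*

*Proof.* Let $\epsilon_t=Cm^3\sqrt{d/t}$. We have $\ell_1(0)=1$ and $\|\bar M_t-\bar M_{t-1}\|_1\le2/t$. For $t\ge2$, Theorem 1 therefore gives $\ell_t(\hat M_{t-1})\le\epsilon_{t-1}^2+4\epsilon_{t-1}+4/t$. Summing proves the claim. ■

The tensor $\hat M_t$ need not itself be a $K$-topic model. Under the usual kind of conditioning, the stored state also yields the parameters.

**Corollary 2.** *Fix $t$. Suppose that $w_j=N_j(t)/t\ge w>0$ for all $j$, and that $\|U\alpha\|_1\ge\sigma\|\alpha\|_1$ for all $\alpha$, with $\sigma>0$. With probability at least $1-2\delta$, a polynomial-time computation on the state returns estimates that satisfy, up to a permutation,*

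$$\|\hat u_j-u_j\|_1+|\hat w_j-w_j|\le\mathrm{poly}(m,1/w,1/\sigma)\sqrt{d/t}.$$

*Proof.* Let $\epsilon=Cm^3\sqrt{d/t}$, and let $\lesssim$ hide polynomial factors in $m$, $1/w$ and $1/\sigma$. We may assume that $\epsilon$ is below any fixed inverse polynomial in these quantities, since otherwise arbitrary probability vectors satisfy the claim.

By (3) and the nesting of the subspaces, each $u_j$ is within $\ell_1$ distance $O(\sqrt{\epsilon/w})$ of the subspace $V$ used at time $t$. The corresponding $P$ has norm at most $\sqrt{5m}$ on $\ell_1$, so $\|u_j-Pu_j\|_1\le\sigma/2$. The matrix $W$ from Lemma 5 has rows of norm at most $\sqrt m$, and

$$\|W^\top U\alpha\|=\|PU\alpha\|_q\ge\|PU\alpha\|_1/\sqrt5\ge\sigma\|\alpha\|/5 .$$

Thus $\bar M_t(W,W,\mathbf 1)$ has $K$-th eigenvalue at least $w\sigma^2/25$, and $\hat M_t(W,W,\mathbf 1)$ is within $m\epsilon$ of it. Whitening the top $K$ eigenpairs of the latter gives $\tilde W\in\mathbb R^{d\times K}$, with rows of norm $\lesssim1$ and $\hat M_t(\tilde W,\tilde W,\mathbf 1)=I$.

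The square matrix $E$ with columns $\sqrt{w_j}\,\tilde W^\top u_j$ satisfies $\|EE^\top-I\|\lesssim\epsilon$. By polar decomposition, it is within distance $\lesssim\epsilon$ of an orthogonal matrix with columns $o_j$. Hence

$$\Big\|\hat M_t(\tilde W,\tilde W,\tilde W)-\sum_jw_j^{-1/2}o_j^{\otimes3}\Big\|\lesssim\epsilon .$$

Fact 1 gives $\hat o_j$ and $\hat\lambda_j$ with errors $\lesssim\epsilon$. Set $\hat w_j=\hat\lambda_j^{-2}$ and $\hat u_j=\hat M_t(\tilde W\hat o_j,\tilde W\hat o_j,I)$. Replacing $\hat M_t$ by $\bar M_t$ changes $\hat u_j$ by $\lesssim\epsilon$ in $\ell_1$. The result is $\sum_i\langle Ee_i,\hat o_j\rangle^2u_i$, which is within distance $\lesssim\epsilon$ of $u_j$. ■

## 7 Conclusions

Past documents do not need to be re-whitened. For a fixed number of topics, `SpectralScout` attains the offline rate up to logarithms with nearly linear memory, however the topics are ordered. An adversary that reads the words before choosing the order forces nearly quadratic memory. Our results are theoretical, and we have not optimized the constants or the powers of $K$. It remains open whether error $\tilde O(\sqrt{Kd/t})$ is attainable with $\tilde O(dK)$ memory.
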